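\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}

\newcommand{\PPMk}[1]{\ensuremath{\mathrm{PPM}_{#1}}}
\newcommand{\PPMs}{\ensuremath{\mathrm{PPM}^*}}
\newcommand{\PPMp}{\ensuremath{\mathrm{PPM}^+}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\dimfs}{\dim_{\mathrm{FS}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\up}{\upharpoonright}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Binary Sequences Compressed to Ratio Zero by \PPMs\ with a Shared Escape Counter, and a Slow Growth Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jordon and Moser built a normal sequence that \PPMs\ compresses to ratio $0$ and Lempel-Ziv 78 does not compress. We analyse all binary inputs, in their model of \PPMs\ (Method C, no exclusions). Let \PPMp\ be \PPMs\ with one change: the deterministic contexts share a single adaptive escape estimate. Let $\kappa-1$ be the number of strings $u$ such that $0u0$, $0u1$, $1u0$ and $1u1$ all occur in an $n$-bit input. We prove that \PPMp\ outputs between $\kappa-O(\log n)$ and $O(\kappa\log^2(2+n/\kappa))$ bits. We deduce that its worst-case ratio on a sequence is $0$ exactly when the Burrows-Wheeler transforms of the prefixes have $o(n)$ runs. This class contains every sequence of worst-case ratio $0$ under LZ77, LZ78 or \PPMs, and information lossless finite-state transducers preserve it in both directions. Requiring ratio $0$ for \PPMp\ and ratios bounded away from $0$ for Bounded PPM therefore gives a notion of depth with a Slow Growth Law. The law is false if \PPMs\ is used instead. For \PPMs\ itself we prove that the output always has length $O(n)$, and we construct a normal sequence of ratio $0$ that even LZ77 cannot compress.
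\end{abstract}

\section{Introduction}

A binary sequence is \emph{normal} if every string of length $k$ occurs in it with limiting frequency $2^{-k}$. The normal sequences are exactly those that no lossless finite-state transducer compresses \cite{SS,DLLM}. So the power of finite-state compression can be described without mentioning a compressor, and such descriptions are what make different algorithms easy to compare.

We seek a description of this kind for Prediction by Partial Matching (PPM). Its original version, Bounded PPM \cite{CW}, predicts each bit from a context of bounded length, while \PPMs\ \cite{CT} allows contexts of any length. Jordon and Moser \cite{JM} showed that the difference can be extreme. They constructed a normal sequence on which \PPMs\ has ratio $0$, Bounded PPM has ratio at least $1/2$ and Lempel-Ziv 78 (LZ78) has ratio $1$. They asked whether the separation from LZ78 can be reversed and whether their construction extends to a family of sequences. They also asked how a Slow Growth Law could be formulated for a PPM version of Bennett's logical depth \cite{Ben}. Behind all three questions lies a more basic one: which sequences do unbounded contexts compress?

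We answer this at ratio $0$, after one change to the algorithm. In \PPMs\ every deterministic context learns its own escape probability from scratch. In the variant \PPMp\ they all learn it together. This is the simplest form of the secondary escape estimation used in practice by Bloom \cite{Blo} and Shkarin \cite{Shk}, and we claim no novelty for it. We show that on every binary string of length $n$,
\[
\kappa-O(\log n)\le|\PPMp(x)|\le O\big(\kappa\log^2(2+n/\kappa)\big),
\]
where $\kappa-1$ counts the strings $u$ for which all four extensions $aub$ occur in $x$ (Theorem \ref{main}). These are the strong bispecial factors of Cassaigne \cite{Cas}. The factor between the two bounds depends only on $\kappa/n$, so the bounds remain meaningful for compression ratios.

It follows that \PPMp\ has worst-case ratio $0$ exactly when $\kappa=o(n)$, and we show that this happens exactly when the Burrows-Wheeler transform has $o(n)$ runs (Theorem \ref{char}). In particular \PPMp\ has ratio $0$ whenever LZ78, LZ77 or \PPMs\ does, so for \PPMp\ the separation of \cite{JM} cannot be reversed. We also strengthen that separation, for the unmodified \PPMs, from LZ78 to LZ77 (Theorem \ref{sep}). This needs a different sequence, as the one in \cite{JM} consists of long repetitions and LZ77 compresses it to ratio $0$.

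Next we prove that applying or undoing an information lossless finite-state transducer multiplies $\kappa$ by at most $O(\log(2+n/\kappa))$ (Theorem \ref{fst}). This yields a Slow Growth Law for the sequences that \PPMp\ compresses to ratio $0$ while the ratios of Bounded PPM stay bounded away from $0$ (Theorem \ref{sgl}). Some change to the algorithm is needed here, because with \PPMs\ a two-state transducer can create depth (Theorem \ref{nosgl}).

The closest earlier work concerns repetitiveness measures. For a binary string containing both bits, the size $\chi$ of a smallest suffixient set \cite{DGLMP} is $2\kappa+1$ or $2\kappa+2$, by \cite[Corollary 1]{FNRU}. Fujimaru, Navarro, Romana and Urbina \cite{FNRU} show that $\chi$ is at most twice the number $r$ of Burrows-Wheeler runs, and that it at most doubles under reversal. Shibata and Bannai \cite{SB} represent any string in $O(\chi)$ machine words. Kempa and Kociumaka \cite{KK} bound $r$ in terms of the LZ77 size, and show that the reversed string has $O(r\log^2n)$ runs. Becker et al.\ \cite{BCG} bound the size of a suffix tree decomposition by the number of escapes of \PPMs. These results hold over general alphabets, whereas ours are binary. However, a bound that loses a factor $\log n$ says nothing about ratios when $\kappa$ or $r$ lies between $n/\log n$ and $n$. Our main task is to replace $\log n$ by $\log(2+n/\kappa)$ throughout, and Lemma \ref{heavy} is what allows it.

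\section{Preliminaries}

Strings and sequences are binary unless stated otherwise, and logarithms are in base $2$. Positions start at $0$. We write $x[i..j]$ for bits $i$ through $j$ of $x$, $x\up t$ for its prefix of length $t$, $\lambda$ for the empty string and $\bar b$ for $1-b$. The number of possibly overlapping occurrences of $u$ in $x$ is $\occ(u,x)$, with $\occ(\lambda,x)=|x|+1$. The \emph{best-case} and \emph{worst-case} ratios of a compressor $T$ on a sequence $S$ are
\[
\rho_T(S)=\liminf_{n\to\infty}\frac{|T(S\up n)|}{n},\qquad R_T(S)=\limsup_{n\to\infty}\frac{|T(S\up n)|}{n}.
\]

When a string $x$ of length $n\ge2$ is fixed, we write $N(u)=\occ(u,x)$. If $U$ is a set of non-empty strings, none a suffix of another, then their occurrences end at different positions, so
\begin{equation}\label{anti}
\sum_{u\in U}N(u)\le n.
\end{equation}
The same holds if none is a prefix of another.

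A string $u$ is \emph{right-special} in $x$ if $u0$ and $u1$ occur in $x$, and \emph{left-special} if $0u$ and $1u$ occur. It is \emph{strong} if $0u0$, $0u1$, $1u0$ and $1u1$ all occur. Put
\[
\kappa=\kappa(x)=1+|\{u:u\text{ is strong in }x\}|,\qquad \Phi=\kappa\log(2+n/\kappa).
\]
Reversing $x$ does not change $\kappa$, and passing to a prefix does not increase it. We have $\Phi\ge\max(\kappa,\log n)$. For fixed $j$, the function $t\mapsto t\log^j(2+n/t)$ is increasing up to a constant factor, and it is $o(n)$ when $t=o(n)$. We use these facts without comment.

Suppose $x$ contains both bits. Two trees will be needed.
\begin{enumerate}
\item The tree $\cR$ consists of the right-special strings. Its root is $\lambda$, and the possible children of $u$ are $0u$ and $1u$. A node has two children exactly when it is strong, so $\cR$ has $\kappa$ leaves.
\item The tree $\cL$ consists of the left-special strings and the prefixes of $x$. Its root is $\lambda$, and the possible children of $u$ are $u0$ and $u1$. A node with two children is either strong or the longest left-special prefix of $x$.
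\end{enumerate}

A \emph{finite-state transducer} $M$ is a deterministic finite automaton that outputs a possibly empty string on each transition. We assume that all its states are reachable. It is \emph{information lossless} if $x$ is determined by the output $M(x)$ together with the final state.

\section{Description of the PPM Algorithms}

We use the model of \cite{JM}, with Moffat's Method C \cite{Mof} and no exclusions. At step $t$ the encoder has read $h_t=x\up t$ and must encode $x[t]$. A suffix $u$ of $h_t$ has counts $c_b=\occ(ub,h_t)$ for $b=0,1$. It is a \emph{relevant context} if $c_0+c_1>0$, and is \emph{deterministic} if exactly one count is positive.

A non-deterministic relevant context gives the bit $b$ probability $c_b/(c_0+c_1+2)$. A deterministic context with count $c$ gives probability $c/(c+1)$ to the bit it has seen and $1/(c+1)$ to an \emph{escape}. After an escape the encoder moves to the context that is one bit shorter. When no context is left, each bit has probability $1/2$.

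\subsection{Bounded PPM and \PPMs}

\PPMk{k} starts each step in the longest relevant context of length at most $k$. \PPMs\ starts in the shortest deterministic context, or in the longest relevant context if none is deterministic.

For $t\ge1$ let $w_t$ be the longest suffix of $h_t$ that occurs at least twice in $h_t$. The relevant contexts are the suffixes of $w_t$. Step $t$ is \emph{free} if $w_t$ is non-deterministic. Otherwise all the deterministic contexts predict the same bit. The step is then a \emph{hit} if that bit is $x[t]$, and a \emph{miss} if it is not.

\subsection{\PPMp}

\PPMp\ chooses its contexts and keeps its counts exactly as \PPMs\ does. It also keeps a shared counter recording the numbers $\alpha$ of hits and $\beta$ of misses so far. In a deterministic context it gives the escape probability $(\beta+1)/(\alpha+\beta+2)$, and gives the rest to the predicted bit. Nothing else changes.

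\subsection{Arithmetic Encoding}

An event of probability $p$ \emph{costs} $\log(1/p)$ bits. As in \cite{JM} we assume exact arithmetic, so the length of the output is the total cost plus $O(1)$.

\section{An Analysis of \PPMp}

Fix $x$ of length $n\ge2$. All constants in this section are absolute. We assume that $x$ contains both bits. Otherwise $\kappa=1$, there are no special strings and no misses, and \PPMs\ and \PPMp\ both output $O(\log n)$ bits, so all the results are immediate.

\subsection{Strong Strings}

We first show that few strong strings can be frequent.

\begin{lemma}\label{heavy}
For every integer $F\ge1$, there are $O(n/\sqrt F)$ strong strings $u$ with $N(u)\ge2F$. Consequently $\sum_{u\text{ strong}}\log N(u)=O(\Phi)$.
\end{lemma}

\begin{proof}
We may assume $F\le n$. Call $v$ \emph{heavy} if $N(v)\ge F$. Substrings of heavy strings are heavy. Let $A$ be the set of $v$ with $0v$ and $1v$ both heavy, and $B$ the set of $v$ with $v0$ and $v1$ both heavy. The heavy strings form a tree $\mathcal H$ under extension to the left, and $A$ is its set of branching nodes. Applying \eqref{anti} to its leaves gives $|A|\le n/F$. Symmetrically $|B|\le n/F$.

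Let $u\notin A\cup B\cup\{\lambda\}$ be strong with $N(u)\ge2F$. Since $N(u0)+N(u1)\ge2F-1$, there is exactly one $b$ with $ub$ heavy. Likewise there is exactly one $a$ with $au$ heavy. As $u$ is strong, we can choose an occurrence $u=x[s..t]$ that is preceded by $\bar a$ and followed by $\bar b$. This occurrence has no heavy extension, so none of the intervals chosen in this way contains another. Sort them from left to right, and put $d=\lceil\sqrt F\rceil$.

All but $n/d+1$ of the intervals $[s,t]$ have a successor $[s',t']$ with $s<s'\le s+d$ and $t<t'$. Consider such an interval and its string $u$. If $s'>t$ then $|u|\le d$. Otherwise let $v=x[s'..t]$. Then $vb$ is heavy, being a suffix of $ub$, and $v\bar b$ is heavy, being a prefix of $x[s'..t']$. So $v\in B$.

In both cases the nearest ancestor of $u$ in $\mathcal H$ that belongs to $A\cup B\cup\{\lambda\}$ is at distance at most $d$. The nodes in between do not branch. Hence $u$ is determined by that ancestor, the first step down from it and the distance. The number of strong $u$ with $N(u)\ge 2F$ is therefore at most
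\[
(2n/F+1)+(n/d+1)+2d(2n/F+1)=O(n/\sqrt F).
\]
It follows that the $j$th most frequent strong string has $N(u)=O((n/j)^2)$. Summing logarithms over $j<\kappa$ gives $O(\Phi)$ by Stirling's formula.
\end{proof}

Say that a downward path from $u$ to $v$ in $\cR$ or $\cL$ \emph{falls} if $N(v)\le\frac23N(u)$.

\begin{lemma}\label{falls}
Each of $\cR$ and $\cL$ can be cut, by deleting fewer than $2\kappa$ edges, into downward paths called \emph{chains} whose top nodes $u$ satisfy $\sum\log N(u)=O(\Phi)$. If a family of downward paths in either tree uses each edge at most twice, then only $O(\Phi)$ of its members fall.
\end{lemma}

\begin{proof}
Delete the edges from each strong node to its children. In $\cL$ also delete the edge from the longest left-special prefix to the next prefix. No branching remains. Apart from at most two, the top nodes are children of strong nodes, so Lemma \ref{heavy} gives the first claim.

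At most $4\kappa$ members of the family use a deleted edge. Over the other members, the decreases in $\log N$ add up to at most twice $\sum\log N(u)$, taken over the top nodes. Each member that falls contributes at least $\log(3/2)$.
\end{proof}

The next lemma is used for the Burrows-Wheeler transform and for transducers.

\begin{lemma}\label{anchor}
There is a set $\cV$ of $O(\Phi)$ strings with the following property. For every right-special $v$ there are a bit $c$ and a string $V\in\cV$ ending in $v$ such that every occurrence of $vc$ in $x$ is the end of an occurrence of $Vc$.
\end{lemma}

\begin{proof}
Say that an edge $v\to av$ in a chain of $\cR$ \emph{loses} $c$ if $N(avc)<N(vc)$. In that case $vc$ has one occurrence preceded by $a$ and one that is not, so $v\to vc$ is an edge of $\cL$. Cut the chains at every edge that loses some $c$ with $N(vc)\le\frac23N(v)$. Lemma \ref{falls}, applied to the single edges of $\cL$, shows that this makes $O(\Phi)$ cuts. Also cut wherever $\lfloor\log N\rfloor$ changes, which makes $O(\Phi)$ more.

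Suppose a remaining piece loses $c$ at $v$ and loses $\bar c$ at a node $v'$ equal to or below $v$. Then
\[
\tfrac23N(v')<N(v'\bar c)\le N(v\bar c)<\tfrac13N(v).
\]
This is impossible, as $N$ varies by a factor less than $2$ on the piece. So each piece has a bit $c$ that it never loses. Let $\cV$ consist of the bottom nodes of the pieces.
\end{proof}

\subsection{Counting the Escapes}

Let $t_0$ be the first step with $x[t_0]\ne x[0]$. It is the first miss, and after it $\lambda$ is non-deterministic. Let $t_1<\dots<t_E$ be the later misses. At step $t_i$, let $u_i$ be the longest non-deterministic context and $a_iu_i$ the shortest deterministic one. Put $W_i=w_{t_i}$ and $b_i=x[t_i]$. Then
\begin{equation}\label{new}
u_ib_i\text{ occurs in }h_{t_i},\quad\text{but }a_iu_ib_i\text{ does not.}
\end{equation}
Hence $w_{t_i+1}=u_ib_i$. At any step that is not a miss, $w_{t+1}=w_tx[t]$. So for $i<E$,
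\begin{equation}\label{next}
W_{i+1}\text{ begins with }u_ib_i,\quad\text{and }a_iW_{i+1}b_{i+1}\text{ is a suffix of }h_{t_{i+1}+1}.
\end{equation}

\begin{lemma}\label{paths}
\begin{enumerate}
\item The paths from $u_i$ to $W_i$ lie in $\cR$ and share no edge.
\item If $W_i$ is not a leaf of $\cR$, then $W_i=u_j$ for some $j>i$. Every strong string also equals some $u_j$.
\item Every $w_t$ lies in $\cL$, and no string equals $w_t$ for more than two values of $t$. The paths from $u_i$ to $W_{i+1}$ lie in $\cL$ and use each edge at most twice.
\end{enumerate}
\end{lemma}

\begin{proof}
A string becomes right-special in the text read so far exactly when it is a deterministic context at a miss. At step $t_i$ these strings are the nodes of the path from $u_i$ to $W_i$ other than $u_i$. This proves the first part.

If $au$ becomes right-special strictly later than $u$ does, then this happens at a miss $t_j$ with $u_j=u$. This applies to any child of $W_i$. It also applies to the later of the two children of a strong string, which proves the second part.

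Let $a$ be the bit preceding the suffix $w_t$ of $h_t$. By maximality this is the first occurrence of $aw_t$, so $w_t$ and $a$ determine $t$. An earlier occurrence of $w_t$ is a prefix of $x$ or is preceded by $\bar a$, so $w_t\in\cL$. Finally, the nodes after $u_i$ on the path to $W_{i+1}$ are the $w_t$ with $t_i<t\le t_{i+1}$.
\end{proof}

Where counts barely change, a miss must extend $u_i$ by its most frequent neighbour on each side. The next proof shows that if this happened too often, some such extension would be new twice.

\begin{theorem}\label{escapes}
$\kappa-1\le E\le O(\Phi)$.
\end{theorem}

\begin{proof}
The lower bound follows from part 2 of Lemma \ref{paths}.

Call $i$ \emph{flat} if $1\le i<E$ and both $N(W_i)$ and $N(W_{i+1})$ exceed $\frac23N(u_i)$. By Lemmas \ref{falls} and \ref{paths}, all but $O(\Phi)$ indices are flat. As $W_i$ ends in $a_iu_i$ and $W_{i+1}$ begins with $u_ib_i$, a flat index satisfies
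\begin{equation}\label{major}
N(a_iu_i)>\tfrac23N(u_i)\quad\text{and}\quad N(u_ib_i)>\tfrac23N(u_i).
\end{equation}

The $W_i$ are distinct, so at most $\kappa$ of them are leaves of $\cR$. For every other $i$ choose $j>i$ with $u_j=W_i$. The map $i\mapsto j$ is injective. It is therefore enough to show that $i-1$, $i$ and $j$ cannot all be flat.

Suppose they are, and write $W=W_i=u_j$. This string ends in $u_i$ and begins with $u_{i-1}$, so
\begin{align*}
N(W\bar b_i)&\le N(u_i\bar b_i)<\tfrac13N(u_i)<\tfrac12N(W),\\
N(\bar a_{i-1}W)&\le N(\bar a_{i-1}u_{i-1})<\tfrac13N(u_{i-1})<\tfrac12N(W).
\end{align*}
Now \eqref{major} for $j$ forces $a_j=a_{i-1}$ and $b_j=b_i$. By \eqref{next}, the string $a_ju_jb_j=a_{i-1}W_ib_i$ occurs in $h_{t_i+1}$, and hence in $h_{t_j}$. This contradicts \eqref{new}.
\end{proof}

\subsection{The Non-Deterministic Contexts}

Let $n_i=\occ(u_i,h_{t_i})-1$ be the total count of the context $u_i$ at step $t_i$. Put
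\[
\Psi=\Phi+E\log(2+n/E),
\]
where the last term is $0$ if $E=0$. Theorem \ref{escapes} gives
\begin{equation}\label{psi}
\Psi=O\big(\kappa\log^2(2+n/\kappa)\big).
\end{equation}

\begin{lemma}\label{counts}
$\sum_{i=1}^E\log(n_i+2)=O(\Psi)$.
\end{lemma}

\begin{proof}
The edges $u_i\to a_iu_i$ of $\cR$ are distinct, so a string equals $u_i$ for at most two values of $i$. By Lemma \ref{heavy}, the indices for which $u_i$ has two children in $\cL$ contribute $O(\Phi)$.

For the remaining indices $u_i$ is not strong. Its only child in $\cR$ is $a_iu_i$, and its only child in $\cL$ is $u_ib_i$. In particular these $u_i$ are distinct. Each $\bar a_iu_i$ lies outside $\cR$ while its proper suffixes lie in $\cR$, so none of these strings is a suffix of another. In the same way, none of the strings $u_i\bar b_i$ is a prefix of another.

By \eqref{new}, an occurrence counted by $n_i$ is preceded by $\bar a_i$, is followed by $\bar b_i$, or is a prefix of $x$. Thus $n_i\le N(\bar a_iu_i)+N(u_i\bar b_i)+1$. By \eqref{anti}, the numbers $n_i+2$ for the remaining indices sum to at most $2n+3E\le5n$. Concavity of the logarithm finishes the proof.
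\end{proof}

Let $Z$ be the total cost of the bits encoded in non-deterministic contexts, either at free steps or after an escape. It is the same for \PPMs\ and \PPMp.

\begin{lemma}\label{nondet}
$E-\frac12\log n\le Z\le O(\Psi)$.
\end{lemma}

\begin{proof}
Let $m_t=\occ(w_t,h_t)-1$, so that $1\le m_t\le n$. Only steps $t>t_0$ contribute to $Z$, and they behave as follows.
\begin{enumerate}
\item A hit has $m_{t+1}=m_t$ and contributes nothing.
\item A free step has $m_{t+1}\le m_t-1$ and contributes $\log((m_t+2)/m_{t+1})$.
\item A miss $t=t_i$ contributes $\log((n_i+2)/m_{t+1})$. Here $n_i\ge m_t+m_{t+1}$, since $u_i$ has been followed at least $m_t$ times by $\bar b_i$ and exactly $m_{t+1}$ times by $b_i$.
\end{enumerate}

For $m\ge2$ we have $(m+2)/m\le(m/(m-1))^2$. So a free step contributes at most $3\log(m_t/m_{t+1})$. These terms telescope between misses, and $m_{t_i+1}\le n_i$. Hence
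\[
Z\le3\log n+4\sum_i\log(n_i+2)=O(\Psi).
\]

For the lower bound, hits and free steps contribute at least $\frac12\log(m_t/m_{t+1})$. A miss contributes at least $1+\frac12\log(m_t/m_{t+1})$, because $m_t+m_{t+1}\ge2\sqrt{m_tm_{t+1}}$. Summing over $t>t_0$ gives $Z\ge E-\frac12\log n$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{main}
For every binary string $x$ of length $n\ge2$, with $\kappa=\kappa(x)$,
\[
\kappa-O(\log n)\le|\PPMp(x)|\le O\big(\kappa\log^2(2+n/\kappa)\big).
\]
\end{theorem}

\begin{proof}
Suppose $D$ steps start in a deterministic context. Of these, $E+1$ are misses, so the probabilities given by the shared counter multiply to the reciprocal of $(D+1)\binom{D}{E+1}$. As $D\le n$, their total cost is $O(\Psi)$. The rest of the output has length $Z+O(1)$. The upper bound now follows from Lemma \ref{nondet} and \eqref{psi}, and the lower bound from Lemma \ref{nondet} and Theorem \ref{escapes}.
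\end{proof}

\begin{remark}
The exponent $2$ cannot be lowered. The Fibonacci word is balanced, so its prefixes have $\kappa=1$, and they have $|\cR\cap\cL|=O(\log n)$ \cite{Lot}. By Lemma \ref{paths} only $O(\log n)$ steps are free. If steps $t$ to $6t-1$ contained no miss, then $w_{6t}$ would have length at least $5t$ and period at most $t$. But the Fibonacci word contains no fourth power \cite{Kar}. So $E=\Theta(\log n)$, and the shared counter alone costs $\Omega(\log^2n)$ bits.
\end{remark}

\subsection{Comparison of \PPMs\ and \PPMp}

Let $\hit(x)$ be the total cost of the hits under \PPMs. Let $\mu=\mu(x)=1+|\cR\cap\cL|$. The members of $\cR\cap\cL$ are maximal repeats of $x$. We have $\mu\le n$, since the right-special strings are the branching nodes of the trie of the $n$ suffixes of $x$. Passing to a prefix does not increase $\mu$.

\begin{theorem}\label{star}
For every binary string $x$ of length $n\ge2$,
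\[
\kappa-O(\log n)\le|\PPMs(x)|\le\hit(x)+O\big(\kappa\log^2(2+n/\kappa)\big).
\]
Moreover $|\PPMs(x)|=O(\mu\log(2+n/\mu))$. In particular $|\PPMs(x)|=O(n)$.
\end{theorem}

\begin{proof}
The escape at $t_0$ costs $O(\log n)$, and the escape at $t_i$ costs at most $\log(n_i+2)$. Lemmas \ref{counts} and \ref{nondet} give
\[
E-O(\log n)\le|\PPMs(x)|\le\hit(x)+O(\Psi),
\]
and the first claim follows.

Suppose that at some step $au$ is deterministic and $u$ is not. Then $u$ has an occurrence that is not preceded by $a$, so $u\in\cR\cap\cL$. Hence $E\le2\mu$, and at most $2\mu$ different contexts are used for hits. Also $\kappa\le\mu$, so $\Psi=O(\mu\log(2+n/\mu))$.

The count of a context grows at each hit. So $k$ hits in one context cost at most
\begin{equation}\label{onectx}
\sum_{c=1}^k\log(1+1/c)=\log(k+1).
\end{equation}
By concavity, $\hit(x)=O(\mu\log(2+n/\mu))$.
\end{proof}

The term $\hit(x)$ cannot be dropped. The string $10^L10^L$ has $\kappa=O(1)$, yet \PPMs\ spends one bit on almost every zero of the second run, as it predicts from the context $10^i$ with count $1$.

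\section{Lempel-Ziv and Burrows-Wheeler}

Let $r(x)$ be the number of runs in the Burrows-Wheeler transform \cite{BW} of $x$ followed by an end marker. Let $z(x)$ be the number of phrases in its LZ77 parsing \cite{ZL77}, that is, the least number of phrases in a parsing where each phrase is a single bit or has an occurrence starting earlier. We measure the LZ77 output as $z(x)\log n$ bits. If LZ78 \cite{ZL78} produces $c$ phrases, then $z(x)\le2c$ and its output has length $\Omega(c\log n)$. Kempa and Kociumaka \cite[Theorem 3.4]{KK} proved that
\begin{equation}\label{kk}
r=O\Big(z\log z\cdot\max\Big(1,\log\frac{n}{z\log z}\Big)\Big).
\end{equation}

\subsection{The Sequences of Ratio Zero}

The first inequality below is the binary form of the known bound $\chi\le2r$.

\begin{theorem}\label{bwt}
For every binary string $x$ of length $n\ge2$, $\kappa\le r(x)\le O(\kappa\log(2+n/\kappa))$.
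\end{theorem}

\begin{proof}
As $\kappa$ is unchanged by reversal, we may count runs in the transform of the reversal of $x$. That transform sorts the prefixes of $x$ by reading them from right to left, and lists the symbol that follows each. The prefixes ending in a given string form an interval of the list. The $\kappa$ leaves of $\cR$ give disjoint intervals, each containing a change of symbol. This proves the first inequality.

Take two adjacent prefixes that are followed by different bits. Their longest common suffix $v$ is right-special. Let $V$ and $c$ be given by Lemma \ref{anchor}. The prefix followed by $c$ ends in $V$. If $V\ne v$ then the other does not, so the pair straddles one of the two ends of the interval of $V$. If $V=v$, the pair separates two of the three groups in that interval: the prefix $V$ itself, those ending in $0V$, and those ending in $1V$. Allowing for the end marker, there are at most $4|\cV|+3$ runs.
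\end{proof}

Thus the reversal of a binary string with $r$ runs has $O(r\log(2+n/r))$ runs. Also $|\PPMp(x)|=O(r\log^2(2+n/r))$, which is $O(z\log^4n)$ by \eqref{kk}.

A \emph{context-tree predictor} \cite{ZM} is a finite set of contexts, each with a guess for the next bit, such that every long enough string ends in exactly one of the contexts.

\begin{theorem}\label{char}
For every binary sequence $S$ the following are equivalent.
\begin{enumerate}
\item $R_{\PPMp}(S)=0$.
\item $\kappa(S\up n)=o(n)$.
\item $r(S\up n)=o(n)$.
\item \PPMs\ escapes $o(n)$ times on $S\up n$.
\end{enumerate}
These conditions hold if \PPMs, LZ77 or LZ78 has worst-case ratio $0$ on $S$. They also hold if each $S\up n$ has a context-tree predictor, chosen with hindsight, with $o(n)$ contexts and $o(n)$ errors.
\end{theorem}

\begin{proof}
The equivalences follow from Theorems \ref{escapes}, \ref{main} and \ref{bwt}. The claim for \PPMs\ follows from Theorem \ref{star}, and those for LZ77 and LZ78 from \eqref{kk}.

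For the last claim let $u$ be a leaf of $\cR$. If $u$ ends in a context of the predictor, then the same guess follows all occurrences of $u$, and at least one guess is wrong. Otherwise $u$ is a suffix of a context. Different leaves give different errors or different contexts. So $\kappa$ is at most the number of errors plus the number of contexts.
\end{proof}

\subsection{A Normal Sequence Compressed by \PPMs\ but not by LZ77}

The class of Theorem \ref{char} contains sequences with too few long repeats for a dictionary method to exploit. We build one by perturbing shift register sequences periodically.

\begin{theorem}\label{sep}
There is a normal sequence $S$ with $R_{\PPMs}(S)=R_{\PPMp}(S)=0$ on which both LZ77 and LZ78 parse $S\up n$ into at least $(1-o(1))n/\log n$ phrases.
\end{theorem}

\begin{proof}
\emph{Construction.} For $k\ge16$, let $s=s_k$ be the largest power of $2$ not exceeding $k^{1/4}$. Let $e_k=(10^s)^{s-1}0$, which has length $q_k=s^2$. In the periodic sequence $e_k^\omega$, the string $0^{s+1}$ occurs once per period. So any $q_k$ consecutive bits determine their position modulo $q_k$. There are at most $(i+1)^2$ substrings of length $i$: at most $i+1$ if $i\le s$, and at most $s^2$ in any case. A substring that is both left- and right-special cannot contain $0^{s+1}$, so it is $0^i$ with $i\le s$ or $0^s(10^s)^i$ with $1\le i<s$. There are at most $2s$ of these.

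Let $P_k=\sum_{i=0}^kp_iX^i$ be a primitive polynomial over $\mathbb F_2$. The \emph{$k$-syndrome} of a string $v$ with $|v|\ge k$ is the string of the bits $\sum_ip_iv[t+i]$ for $0\le t<|v|-k$. Since $P_k$ is coprime to $X^{q_k}+1=(X+1)^{q_k}$, some sequence of period $q_k$ has $k$-syndrome $e_k^\omega$. Add to it a non-zero sequence with $k$-syndrome zero, and call the sum $Y_k$. The second summand has period $2^k-1$, and any $k$ consecutive bits of it are not all zero and determine their position in the period.

Any $k+q_k$ consecutive bits of $Y_k$ determine their position modulo $q_k$, through their syndrome. After subtracting the first summand, they also determine it modulo $2^k-1$. Let $S_k=Y_k\up q_k(2^k-1)$. As the two moduli are coprime, no string of length $k+q_k$ occurs twice in $S_k$. We set $S=S_{16}S_{17}\cdots$, and call the $S_k$ its \emph{blocks}.

\emph{Strings common to two blocks.} Let $j<k\le\ell$. The strings of length $\ell$ whose $j$- and $k$-syndromes both vanish are those orthogonal to all multiples of $P_j$ or $P_k$ of degree less than $\ell$. As these polynomials are coprime, such strings form a space of dimension $\max(j+k-\ell,0)$. So the number of strings of length $\ell$ common to $Y_j$ and $Y_k$ is at most
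\begin{equation}\label{common}
(\ell-k+1)^2(\ell-j+1)^2\,2^{\max(j+k-\ell,0)}.
\end{equation}
For a common string $v$, form the string of differences $v[t]+v[t+q_k]$. Since $q_j$ divides $q_k$, both its syndromes vanish. It is part of a non-zero sequence with $k$-syndrome zero, because $P_k$ is coprime to $X^{q_k}+1$. So its length is less than $j+k$, and $|v|<3k$. Summing \eqref{common} over $j<k\le\ell<3k$ gives $O(2^k)$.

\emph{Compression.} Let $S\up n$ end in $S_K$, and let $x=S_{16}\cdots S_K$. Then $n=\Theta(s_K^22^K)$. Two occurrences of a string in $x$ are cut by block boundaries into at most $2K+1$ aligned pieces, each shorter than $3K$. So repeated strings have length $O(K^2)$, and only $K^{O(1)}$ of them have an occurrence touching or crossing an end of a block.

Consider the other members of $\cR\cap\cL$ for $x$. Fewer than $2^K$ are shorter than $K$, and $O(2^K)$ of the longer ones occur in two blocks. Each remaining one is left- and right-special within a single $S_k$. As $p_0=p_k=1$, its $k$-syndrome is left- and right-special in $e_k^\omega$. The syndrome and the first $k$ bits determine the string, so there are at most $2s_k2^k$ such strings for each $k$. Altogether
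\[
\mu(S\up n)\le\mu(x)=O(s_K2^K)=o(n).
\]
Theorems \ref{star} and \ref{char} now give $R_{\PPMs}(S)=R_{\PPMp}(S)=0$.

\emph{Incompressibility.} Put $\ell=K+\lceil K^{2/3}\rceil=(1+o(1))\log n$. A string of length $\ell$ occurs at most once inside each block. By \eqref{common}, only $K^{O(1)}2^{K-K^{2/3}}$ positions of $x$ begin a repeated string of length $\ell$. In either parsing, every phrase without its last bit is a repeated string. So the phrases longer than $\ell$ begin at these positions and have length $O(K^2)$. They cover $o(n)$ bits, and at least $(1-o(1))n/\ell$ phrases are needed for the rest.

Finally, an information lossless finite-state transducer outputs at least $c\log c-O(c)$ bits on a string with $c$ LZ78 phrases \cite{ZL78}. So none compresses $S$, and $S$ is normal \cite{SS,DLLM}.
\end{proof}

\section{PPM Depth}

A Slow Growth Law says that a simple process cannot turn a shallow sequence into a deep one. As in \cite{DM07,JMdepth}, the simple processes here are the information lossless finite-state transducers. The difficulty is that the state of a transducer need not be visible in any context, so equal substrings of the input and equal substrings of the output need not correspond.

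\subsection{Transducers and Strong Strings}

For a string $\xi$ over any finite alphabet, call a substring right-special if it is followed by at least two different letters. Let $\kappa_R(\xi)$ be the number of right-special strings that are not proper suffixes of other right-special strings, or $1$ if there are none. Define $\kappa_L(\xi)$ symmetrically. For binary strings both equal $\kappa$.

\begin{lemma}\label{project}
Let $\xi$ be a string over an alphabet $\Delta$, and let $\eta=\theta(\xi)$ be its image under a letter-to-letter map.
\begin{enumerate}
\item If $\xi[t]$ is a fixed function of $\eta[t]$ and $\xi[t+1]$, then $\kappa_R(\eta)\le|\Delta|^3\kappa_L(\xi)$.
\item If $\xi[t+1]$ is a fixed function of $\xi[t]$ and $\eta[t+1]$, then $\kappa_L(\eta)\le|\Delta|^3\kappa_R(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The parts are mirror images, so we prove the first. For $e,e'\in\Delta$ with $\theta(e)\ne\theta(e')$, let $T_{e,e'}$ be the set of $v$ for which $\xi$ has substrings $ue$ and $u'e'$ with $\theta(u)=\theta(u')=v$. By the hypothesis, $u$ and $u'$ are unique. Each non-empty $T_{e,e'}$ is a tree under extension to the left, and the union of these trees is the set of right-special strings of $\eta$.

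If $v$ has two children in $T_{e,e'}$, then by uniqueness both $ue$ and $u'e'$ are left-special in $\xi$. The images under $\theta$ of the left-special strings of $\xi$ form a tree under extension to the right, with at most $\kappa_L(\xi)$ leaves. It contains $v\theta(e)$ and $v\theta(e')$, so it branches at $v$. Hence $T_{e,e'}$ has fewer than $\kappa_L(\xi)$ branching nodes, and so at most $|\Delta|\kappa_L(\xi)$ leaves. Now sum over $e$ and $e'$.
\end{proof}

Let $G$ be a finite directed multigraph. We view its paths as strings of edges, and allow them to repeat edges. A \emph{labelling} $f$ gives each edge a possibly empty binary string, and extends to paths by concatenation. It is \emph{lossless} if two paths with the same start, the same end and the same label are always equal.

\begin{lemma}\label{lift}
Let $f$ be a lossless labelling of $G$, let $\pi$ be a path, and let $x=f(\pi)$. Then
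\[
\kappa_R(\pi)=O\big(\kappa(x)\log(2+|x|/\kappa(x))\big),
\]
with a constant depending only on $G$ and $f$.
\end{lemma}

\begin{proof}
Let $\ell$ be the greatest length of an edge label. A \emph{cover} of a string $X$ is a path of $G$ whose label is $pXp'$ with $|p|,|p'|\le\ell$. As $f$ is lossless, every $X$ has at most $C$ covers, where $C$ depends only on $G$ and $f$.

Take $\cV$ from Lemma \ref{anchor} for $x$. We claim that every non-empty right-special substring $u$ of $\pi$ is a suffix of the longest common prefix of two paths, which are either both covers of $x$, or covers of $V0$ and $V1$ for some $V\in\cV$. Each such pair accounts for at most one maximal $u$. So the claim gives $\kappa_R(\pi)\le1+C^2(|\cV|+1)$, as required.

Write $\pi=\alpha u\beta=\alpha'u\beta'$, where $\beta$ and $\beta'$ begin with different edges. Then $\alpha u\beta'$ is also a path of $G$.

Suppose first that one of $f(\beta)$ and $f(\beta')$ is a prefix of the other, say $f(\beta)$. Let $\gamma'$ be the shortest non-empty prefix of $\beta'$ with $|f(\gamma')|\ge|f(\beta)|$. Then $\alpha u\beta$ and $\alpha u\gamma'$ are covers of $x$, and their longest common prefix is $\alpha u$.

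Otherwise let $v'$ be the longest common prefix of $f(\beta)$ and $f(\beta')$. Then $v=f(u)v'$ is right-special in $x$. Take $V$ and $c$ from Lemma \ref{anchor}. Exchanging the two occurrences of $u$ if necessary, assume that $f(\beta)$ begins with $v'c$. Then $f(\alpha u)v'$ ends in $V$. Let $\alpha_0$ be the shortest suffix of $\alpha$ such that $f(\alpha_0u)v'$ ends in $V$. Let $\gamma$ and $\gamma'$ be the shortest prefixes of $\beta$ and $\beta'$ whose labels are longer than $v'$. Then $\alpha_0u\gamma$ covers $Vc$ and $\alpha_0u\gamma'$ covers $V\bar c$. Their longest common prefix is $\alpha_0u$.
\end{proof}

To combine the lemmas we recover a path from its label in two passes, one in each direction. This is the idea of Elgot and Mezei's decomposition of rational functions \cite{EM}.

\begin{theorem}\label{fst}
For every information lossless finite-state transducer $M$ there is a constant $C$ such that, for every binary string $x$ of length $n$ and $y=M(x)$,
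\[
\kappa(y)\le C\kappa(x)\log\Big(2+\frac n{\kappa(x)}\Big)\quad\text{and}\quad\kappa(x)\le C\kappa(y)\log\Big(2+\frac n{\kappa(y)}\Big).
\]
\end{theorem}

\begin{proof}
The transition graph of $M$ has an input labelling and an output labelling, and both are lossless. So it suffices to prove the following. If $f$ and $g$ are lossless labellings of a fixed graph and $\pi$ is a path, then
\[
\kappa(g(\pi))=O\Big(\kappa(f(\pi))\log\Big(2+\frac{|f(\pi)|}{\kappa(f(\pi))}\Big)\Big).
\]

We first arrange that every $g$-label is a single bit. Subdivide each edge with a longer $g$-label, placing its $f$-label on the first new edge. Both labellings stay lossless, since a path that starts or ends at a new vertex extends in only one way to the nearest old vertices. Next, take as edges the paths consisting of zero or more edges with empty $g$-label followed by one with non-empty $g$-label. There are finitely many, because a lossless labelling has no cycle with empty label. Different paths of the new graph spell different paths of the old one, so both labellings again stay lossless. We discard any final edges of $\pi$ with empty $g$-label. This leaves $g(\pi)$ unchanged and replaces $f(\pi)$ by a prefix.

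Let $w=g(\pi)$. Let $U_t$ be the set of vertices reachable from the start of $\pi$ by a path with $g$-label $w\up t$. Then $U_{t+1}$ is a function of $U_t$ and $w[t]$. Define
\[
\xi[t]=(U_t,\pi[t]),\qquad\eta[t]=(U_t,w[t]).
\]
The letter $\eta[t+1]$ is determined by $\eta[t]$ and $w[t+1]$. Also $\xi[t]$ is determined by $\eta[t]$ and $\xi[t+1]$. Indeed, $\pi[t]$ starts in $U_t$, has $g$-label $w[t]$ and ends where $\pi[t+1]$ starts, and two such edges would contradict the losslessness of $g$. Apply Lemma \ref{project} to $\eta\mapsto w$, to $\xi\mapsto\eta$, and to the identity map on $\xi$. With constants depending only on the graph, this gives
\[
\kappa(w)=\kappa_L(w)\le C_1\kappa_R(\eta)\le C_2\kappa_L(\xi)\le C_3\kappa_R(\xi).
\]

Finally, $\xi$ is a path in a fixed graph whose vertices are pairs consisting of a set of vertices and a vertex. The labelling inherited from $f$ is lossless there, as the first set and the underlying path determine all later sets. Lemma \ref{lift} now bounds $\kappa_R(\xi)$ as required.
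\end{proof}

\subsection{The Slow Growth Law}

\begin{definition}\label{deep}
A binary sequence $S$ is \emph{PPM-deep} if $R_{\PPMp}(S)=0$ and $\inf_k\rho_{\PPMk{k}}(S)>0$.
\end{definition}

This asks for more than a linear gap between the two output lengths, since the stronger compressor must reach ratio $0$.

We use three published descriptions of the finite-state dimension $\dimfs(S)$.
\begin{enumerate}
\item[(a)] It is the infimum of $\rho_T(S)$ over information lossless finite-state transducers $T$ \cite{DLLM}.
\item[(b)] It is the infimum, over all finite-state transducers $T$, of $\liminf_n\frac1n\min\{|p|:T(p)=S\up n\}$ \cite{DM06}.
\item[(c)] It is $\lim_k\liminf_nB_k(S\up n)/k$, where $B_k(x)$ is the entropy of the empirical distribution of the overlapping $k$-bit substrings of $x$ \cite{KS}.
\end{enumerate}
Let $H_k(x)$ be the empirical entropy of order $k$, given by
\[
nH_k(x)=\sum_{|u|=k}\sum_bN(ub)\log\frac{N(u0)+N(u1)}{N(ub)}.
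\]
The following lemma is standard, and we include it for completeness.

\begin{lemma}\label{bounded}
For fixed $k$, $|\PPMk{k}(x)|=nH_k(x)+O(\log n)$. Hence $\inf_k\rho_{\PPMk{k}}(S)=\dimfs(S)$.
\end{lemma}

\begin{proof}
Apart from the first $k$ steps and the first occurrence of each $(k+1)$-bit string, every bit is encoded in a context of length $k$. The exceptions cost $O(\log n)$ in total. If a context has final counts $p$ and $q$, the probabilities it gives multiply to $\binom{p+q}{p}^{-1}$ up to a factor $n^{O(1)}$. Stirling's formula gives the first claim.

Up to $o(1)$ terms, $B_k=H_0+\dots+H_{k-1}$ and $1\ge H_0\ge H_1\ge\cdots$. So, up to such terms, $H_k\le B_k/k\le H_j+j/k$ for $j\le k$. The second claim follows from (c).
\end{proof}

Thus Martin-L\"of random sequences and sequences of finite-state dimension $0$ are not PPM-deep. Every normal sequence satisfying the conditions of Theorem \ref{char} is PPM-deep. This includes the sequence of Theorem \ref{sep} and the sequence of Jordon and Moser, which they proposed as a candidate.

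\begin{theorem}[Slow Growth Law]\label{sgl}
Let $S$ be a binary sequence and $M$ an information lossless finite-state transducer. Then $R_{\PPMp}(M(S))=0$ if and only if $R_{\PPMp}(S)=0$. Moreover, $M(S)$ is PPM-deep if and only if $S$ is.
\end{theorem}

\begin{proof}
No cycle of $M$ has empty output. So $|M(S\up n)|=\Theta(n)$, and these lengths have bounded gaps. By Theorem \ref{fst}, $\kappa(S\up n)=o(n)$ if and only if $\kappa(M(S)\up n)=o(n)$. Theorem \ref{char} gives the first claim.

If $\dimfs(M(S))=0$, then running $M$ before the compressors in (a) shows that $\dimfs(S)=0$. If $\dimfs(S)=0$, then running $M$ after the decompressors in (b) shows that $\dimfs(M(S))=0$. Lemma \ref{bounded} completes the proof.
\end{proof}

\subsection{Failure of the Law for \PPMs}

One could use \PPMs\ in Definition \ref{deep}. One could also ask only for an $\varepsilon>0$ such that, for each $k$, \PPMs\ beats \PPMk{k} by $\varepsilon n$ bits on almost every prefix. The next theorem refutes the Slow Growth Law for both of these definitions.

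\begin{theorem}\label{nosgl}
Let $M$ be the two-state information lossless transducer that outputs the running parity of its input. There is a sequence $S$ with the following properties.
\begin{enumerate}
\item $R_{\PPMs}(M(S))=0$, and $\rho_{\PPMk{k}}(M(S))\ge1/129$ for all $k$.
\item For each $k$ there are infinitely many $n$ with $|\PPMs(S\up n)|>2n/5$ and $|\PPMk{k}(S\up n)|<n/10$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $j\ge4$ let $L_j=2^{2^j}$. Take a de Bruijn string of order $j$ that begins with $0$ and ends with $1$, and repeat it to form a string $D_j$ of length $L_j/64$. Define $S$ by
\[
M(S)=D_40^{L_4}1^{L_4}\,D_50^{L_5}1^{L_5}\cdots.
\]
Fix $k$. At least a fraction $1/129-o(1)$ of each prefix of $M(S)$ consists of whole de Bruijn strings of order greater than $k$. In these, the $(k+1)$-bit strings are asymptotically equally frequent. Now $nH_k$ is the least logarithmic loss of a model of order $k$, and this least loss does not increase when positions are ignored. So Lemma \ref{bounded} gives the bound for \PPMk{k} in part 1.

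The prefixes of $M(S)$ have $z=O(\log n)$, and so $\kappa=o(n)$. By Theorem \ref{star}, it remains to show that their hits cost $o(n)$. Call $D_j$, $0^{L_j}$ and $1^{L_j}$ the \emph{pieces}, and let $j\ge5$. For $D_j$ put $p=2^j$ and $\ell=3j2^{j+1}$. For the two runs put $p=1$ and $\ell=2L_{j-1}$.

While a piece is being read, every occurrence so far of one of its $\ell$-bit substrings ends at least $p$ bits inside the piece. For a run, this is because earlier runs of that bit are shorter than $\ell$. For $D_j$, any $2^{j+1}$ consecutive bits contain all $j$-bit strings, so they cannot lie within any of the $3(j-4)$ earlier pieces.

The piece has period $p$, so such a substring is deterministic whenever it is relevant. After the first $\ell$ steps of the piece, every hit therefore uses one of at most $p(\ell+1)$ contexts. By \eqref{onectx}, the hits of the piece cost $O(p\ell\log n)$. For each of the $O(\log\log n)$ pieces begun within the first $n$ bits we have $p\ell=O(\sqrt n)$. This proves part 1.

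For part 2, let $n$ be the length of $M(S)$ up to the end of $1^{L_j}$, so that $n=(129/64+o(1))L_j$. Then $S\up n$ ends in $10^{L_j-1}10^{L_j-1}$, and all its earlier runs of zeros are shorter than $L_{j-1}$. Consider the last run after $i$ of its zeros, where $L_{j-1}\le i\le L_j-2$. The context $0^i$ is non-deterministic, and $10^i$ is deterministic with count $1$. Each such step costs \PPMs\ one bit, for a total of $(64/129-o(1))n$. On the other hand, the fraction of ones in $S\up n$ is at most $1/129+o(1)$. So $H_k\le H_0<0.07$ for large $j$, and Lemma \ref{bounded} applies.
\end{proof}

\section{Open Questions}

Our proofs use the binary alphabet, where at most one escape is needed for each symbol. What is the right dependence on the alphabet size in Theorem \ref{main}? Can a finer escape estimator bring the bound down to $O(\kappa\log(2+n/\kappa))$? Finally, Theorem \ref{sgl} concerns ratio $0$. Is there a member of the PPM family whose output length changes by only $o(n)$ under every information lossless finite-state transducer? Such an algorithm would extend the Slow Growth Law to sequences of positive ratio.

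\end{document}
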